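\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Stronger Soft Covering in Networks: Full-Support Synthesis with and without a Low-Rate Secret Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stronger soft-covering lemma gives exponentially small error, and with it semantic security, to schemes built from random codebooks. We prove a corresponding statement for protocols of any design. Suppose that a finite-alphabet memoryless network synthesizes a full-support channel with vanishing total variation, and that its traffic is weakly secret from an eavesdropper whose noise is independent of the terminals' noise. Given a secret side link of arbitrarily small rate, arbitrarily close rates then suffice for exponentially small error and leakage on every typical input. The side link cannot be dropped. Let two terminals generate secret correlated sequences, without communicating, from a key and a full-support source that an eavesdropper sees through a channel with linearly independent rows. The least key rate for negligible leakage is exactly Wyner's common information, as if the source were absent. Yet in a binary example, every polynomial order of leakage is achievable at a strictly smaller rate.
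\end{abstract}

\section{Claim}

Fix a channel $Q_{V|U}$ and an input distribution $Q_U$, where $U$ and $V$ are tuples with one component for each of finitely many terminals. The terminals synthesize the channel if they use a network to produce a sequence $V^n$ that appears to have come from $U^n$ through the memoryless extension $Q_{V^n|U^n}$. Throughout, alphabets are finite, logarithms are natural, and $\|\cdot\|$ is total variation.

The usual tool for this task is Wyner's soft-covering lemma \cite{wyner}. Cuff \cite{cuff15} showed that a random codebook achieves exponentially small error except with doubly-exponentially small probability. He proposed using this to turn strong secrecy into semantic security \cite{btv} in multi-terminal settings, and synthesis for i.i.d.\ inputs into synthesis for arbitrary inputs.

Existing results of this kind analyze particular schemes. Soft-covering exponents appear in \cite{hayashi,cuff13,yagli}, the wiretap channel II is solved in \cite{gcp}, \cite{bennett} treats arbitrary inputs to a point-to-point channel, and \cite{yga,gya} treat interactive and secure synthesis by two terminals. For most networks no optimal scheme is available to analyze. When the goal is a uniform key, Maurer and Wolf \cite{mw} strengthen an arbitrary protocol by repeating it and hashing, but hashing destroys the correlation that synthesis must produce. Permutation arguments \cite{ahlswede86,ckr} pass from i.i.d.\ to individual inputs, but they multiply the error by a polynomial, so they need fast decay to begin with.

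We show that a single protocol with small constant error, of any design, can be converted into protocols with exponentially small error. Repetition alone does the opposite, since any nonzero error tends to one under repetition. Making each block exact can cost extra rate \cite{yutan}. Our construction keeps the inexact blocks and cancels their accumulated error with one short, specially distributed segment.

We now specify the model. The terminals may hold side information $S$, also a tuple, and an eavesdropper may hold a correlated observation $E$. The triples $(U_i,S_i,E_i)$ are i.i.d.\ with law $Q_{USE}$, and any of the three may be constant. In a protocol of length $n$, each terminal sees its components of $(U^n,S^n)$, uses the network, and outputs its component of $V^n$. Local randomness is free. Let $T$ be the record of all transmitted symbols and $F$ the eavesdropper's view of this traffic. We assume the following.
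\begin{itemize}
\item A protocol can be run repeatedly and independently, and costs add. A cost is a vector of worst-case counts, such as bits on each link, channel uses, and key length.
\item The record takes at most $e^{c_0n}$ values, for a constant $c_0$. The view $F$ is obtained from $T$ through a channel $\Gamma$ whose noise is independent of everything else.
\item Terminals that agree on a possible record can replay it at the cost of at most one run. The eavesdropper sees the replay through $\Gamma$.
\end{itemize}
This covers public and private links in any topology. It also covers discrete memoryless networks in which the eavesdropper's noise is independent of the terminals' noise.

A \emph{side link} is a noiseless channel, hidden from the eavesdropper, on which any terminal can broadcast to the others. Call a protocol \emph{$\epsilon$-good} if $n\ge1/\epsilon$ and
\begin{align}
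\|P_{U^nE^nV^n}-Q_{U^nE^n}Q_{V^n|U^n}\|&\le\epsilon, \label{good1}\\
I(U^n,E^n,V^n;F)&\le\epsilon n. \label{good2}
\end{align}

\begin{theorem}\label{main}
Let $Q_{V|U}$ have no zero entries. For every $\delta>0$ there is an $\epsilon>0$, depending only on $\delta$, $c_0$, $Q_{USE}$ and $Q_{V|U}$, such that the following holds for any $\epsilon$-good protocol, of length $n$ say.

There are $\gamma_1,\gamma_2>0$ and, for every large $L$, a distribution $\Pi$ and a randomly constructed protocol of length $L$. It costs at most $(1+\delta)L/n$ runs of the given protocol and $\delta L$ bits on a side link. With probability at least $1-e^{-e^{\gamma_2L}}$ over the construction,
\begin{align}
\|P_{V^LF|u^L,e^L}-Q_{V^L|U^L=u^L}\times\Pi\|\le e^{-\gamma_1L} \label{goal}
\end{align}
for all $(u^L,e^L)$ of positive probability whose type is within $\gamma_1$ of $Q_{UE}$.
\end{theorem}

Two lemmas are needed. The first is the stronger soft-covering lemma of \cite{cuff15} in a form without memorylessness. The use of bounded differences for this purpose is also known \cite{lcv,yagli}.

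\begin{lemma}\label{sample}
Let $P_\omega$ be a distribution on a finite set, indexed by a random $\omega$, with mean $\bar P$. For a distribution $Q^*$ and $\Lambda>0$, put $\eta=\E\sum_x(P_\omega(x)-\Lambda Q^*(x))^+$. For independent copies $\omega_1,\dots,\omega_M$ and $\tau>0$,
\begin{align*}
\Big\|\frac1M\sum_{i}P_{\omega_i}-\bar P\Big\|\le\eta+\sqrt{\Lambda/M}+\tau
\end{align*}
with probability at least $1-e^{-2M\tau^2}$.
\end{lemma}

\begin{proof}
Split $P_\omega$ into $\min(P_\omega,\Lambda Q^*)$ and a remainder. At $x$, the first part has variance at most $\Lambda Q^*(x)\bar P(x)$. By Cauchy--Schwarz it contributes at most $\sqrt{\Lambda/M}$ to the expected distance. The remainder contributes at most $\eta$. Changing one $\omega_i$ moves the distance by at most $1/M$, so McDiarmid's inequality applies.
\end{proof}

The second lemma will let us divide one generating function by another and still obtain a probability distribution. Its positivity step is the classical saddle-point argument for large powers \cite{bender,deangelis}.

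\begin{lemma}\label{germ}
Let $\psi$ be analytic near $0\in\mathbb C^d$ and real at real points, with $\psi(0)=0$, $\nabla\psi(0)=\mu$, and positive definite Hessian at $0$. Let $\eta_0>0$. For large $N$ there are probability distributions $\nu_N$ on $\{j\in\mathbb Z^d:|j-N\mu|\le\eta_0N\}$ such that
\begin{align}
\Big|\sum_j\nu_N(j)e^{s\cdot j}-e^{N\psi(s)}\Big|\le e^{-cN} \label{germbound}
\end{align}
on a fixed complex neighborhood of $0$, for a fixed $c>0$.
\end{lemma}

\begin{proof}
Subtract $\mu\cdot s$ from $\psi$ and let $j$ range over $\mathbb Z^d-N\mu$, so that the gradient at $0$ vanishes. Choose $r\in(0,1)$ and $\beta>0$ such that, for $\sigma,t\in[-2r,2r]^d$, the function $\psi$ is analytic at $\sigma+it$ and the real part of its Hessian is at least $2\beta I$. Then $\psi$ is convex and nonnegative on the real cube, and
\begin{align}
\operatorname{Re}\psi(\sigma+it)\le\psi(\sigma)-\beta|t|^2. \label{decay}
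\end{align}
Put $b=\beta r^2/2$, and take $\sigma_0\in(0,r]$ with $\psi(\sigma)\le b$ for $|\sigma|\le\sigma_0$. Let $\chi$ be a smooth even cutoff, equal to one on $[-r,r]^d$ and supported in $[-2r,2r]^d$. Define
\begin{align*}
g(j)&=(2\pi)^{-d}\int\chi(t)e^{N\psi(it)-it\cdot j}dt,\\
J_\sigma(j)&=(2\pi)^{-d}\int_{[-r,r]^d}e^{N\psi(\sigma+it)-(\sigma+it)\cdot j}dt.
\end{align*}
Both are real by conjugate symmetry. If $|\sigma|\le\sigma_0$ and $\sigma\cdot j\ge0$, then, uniformly in $j$,
\begin{align}
g(j)=J_\sigma(j)+O(e^{-bN}). \label{shift}
\end{align}
For $\sigma=0$ this follows from \eqref{decay}. In general, the Cauchy--Riemann equations turn $\frac{d}{d\lambda}J_{\lambda\sigma}(j)$ into an integral over the boundary of the cube. There the integrand is $O(e^{-bN})$ for $0\le\lambda\le1$.

Choose $0<\eta\le\min\{\eta_0,b/(2\sigma_0)\}$ so that every vector of norm at most $\eta$ equals $\nabla\psi(\sigma)$ for some $|\sigma|\le\sigma_0$. For $|j|\le\eta N$, take $\nabla\psi(\sigma)=j/N$. Convexity gives $\sigma\cdot j\ge0$. After rescaling $t$ by $\sqrt N$, dominated convergence with \eqref{decay} gives, uniformly,
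\begin{align*}
J_\sigma(j)=\frac{(1+o(1))\,e^{N\psi(\sigma)-\sigma\cdot j}}{(2\pi N)^{d/2}\sqrt{\det\nabla^2\psi(\sigma)}}.
\end{align*}
The exponent is at least $-bN/2$, so $g(j)>0$ by \eqref{shift}.

For $|j|>\eta N$, take $\sigma=\sigma_1j/|j|$ with $\sigma_1$ small and fixed. Since $\psi(\sigma)=O(\sigma_1^2)$, \eqref{shift} gives $|g(j)|\le e^{-cN}$. Integration by parts also gives $g(j)=O((N/|j|)^{d+1})$. A weighted geometric mean of these two bounds shows that $\sum_{|j|>\eta N}|g(j)|$ is exponentially small.

By Fourier inversion, $\sum_jg(j)e^{it\cdot j}=e^{N\psi(it)}$ on $[-r,r]^d$. Let $\nu_N$ be $g$ restricted to $|j|\le\eta N$ and normalized. Then \eqref{germbound} holds on $i[-r,r]^d$. The difference in \eqref{germbound} is analytic and at most $e^{O(N)}$ on the polydisc of radius $r$. Apply the two-constants theorem on half-discs, one variable at a time. The harmonic measure of the diameter tends to one near the center, so \eqref{germbound} extends to a smaller polydisc with a smaller $c$.
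\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Write $W=(U,S)$ and $Z=(U,E)$. Restrict their alphabets, and that of $T$, to the supports. Put $Q_{WV}=Q_WQ_{V|U}$ and $Q_{ZV}=Q_ZQ_{V|U}$, both strictly positive. Let $a>0$ be small, $\epsilon=a^8$, and $m=\lceil an\rceil$. Constants in $O(\cdot)$ depend only on $Q$ and $c_0$. The positive constant $c$ may depend on the given protocol and may change from line to line.

\emph{Step 1: Controlling two moments.}
Total variation does not control moments, so we add a test to each run. Let $\xi$ be $\sqrt n$ times the difference between the type of $(Z^n,V^n)$ and $Q_{ZV}$. On the side link, the terminals reveal $(W_i,V_i)$ at $m$ positions sampled with replacement, and compute
\begin{align*}
\hat\xi=\sqrt n\Big(\frac1m\sum_{i\text{ sampled}}Q_{Z|W=W_i}\times\one_{V_i}-Q_{ZV}\Big),
\end{align*}
where $\one_v$ is the point mass at $v$. Given $(W^n,V^n)$, each of $\xi$ and $\hat\xi$ is a normalized sum of independent bounded vectors, and their means agree. Hence $\E|\xi-\hat\xi|^4=O(a^{-2})$.

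If $|\hat\xi|>a^{-2}$, the run is \emph{repaired}: one terminal collects $U^n$, draws $V^n$ from $Q_{V^n|U^n}$, and distributes it. Under the ideal law $\E|\xi|^4=O(1)$. By \eqref{good1} and Markov's inequality, a repair has probability $O(a^6)$. The tested protocol therefore satisfies \eqref{good1} with error $O(a^6)$.

The first two moments of its $\xi$ are within $O(a^2)$ of the ideal ones. Indeed, the region $|\xi|\le2a^{-2}$ contributes a difference of $O(a^{-4}a^6)$. Outside that region, an unrepaired run has $|\xi|\le2|\xi-\hat\xi|$ and contributes $O(a^4\,\E|\xi-\hat\xi|^4)=O(a^2)$. The replacement output, if drawn regardless of the test, has the ideal law. Its tail and the ideal tail thus contribute $O(a^4)$.

From now on $P$ refers to the tested protocol. We have shown that the mean and covariance of the count vector of $(Z^n,V^n)$ are within $O(a^2n)$ of their multinomial values. We also have
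\begin{align}
D(P_{Z^nV^n}\|Q_{Z^nV^n})+I(Z^n,V^n;F)=O(an). \label{weak}
\end{align}
For the first term, use $D(P\|Q)\le\|P-Q\|(1+\log(1/\min Q))$. For the second, use \eqref{good2} and note that the new output has entropy at most $\log2+O(a^6n)$ given the old one.

\emph{Step 2: The correcting segment.}
Let $N=\lfloor L/(n+2m)\rfloor$, $\ell=L-(n+m)N$, and $N'=\lceil aN\rceil$. The terminals make $N$ tested runs and $2N'$ replays. One terminal collects the remaining $mN+\ell$ letters of $W^L$, and chooses their outputs and the records to be replayed. We now design this choice.

For arrays $w=(w_{zv})$, $x=(x_{wv})$ and $y=(y_t)$, with $y_{t_0}=1$ for one fixed record $t_0$, define
\begin{gather*}
q(w)=\E_Q\,w_{ZV},\qquad \tilde q(x)=\E_Q\,x_{WV},\\
G(w,y)=\E_P\Big[y_T\prod_{i=1}^nw_{Z_iV_i}\Big],\qquad p(y)=\E_P\,y_T.
\end{gather*}
The ratio $r(w,y)=q(w)^np(y)/G(w,y)$ measures the defect of one run.

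The terminals do not see $Z$, so the correction must be expressed through $W$. Let $\mathsf K$ be conditional expectation given $W$, acting on functions of $Z$. It fixes the all-ones function $\one$. Choose a real linear map $\mathsf J$ with $\mathsf{KJK}=\mathsf K$ and $\mathsf J\one=\one$, and let both maps act separately for each $v$. We have $q(w)=\tilde q(\mathsf Kw)$. Since $Z^n-W^n-(V^n,T)$ is a Markov chain, $G$ also depends on $w$ only through $\mathsf Kw$. Therefore
\begin{align}
r(\mathsf{JK}w,y)=r(w,y). \label{project}
\end{align}
Near $(\one,\one)$, define
\begin{align*}
f(x,y)&=\tilde q(x)^m\,r(\mathsf Jx,y)\,\phi(y),\\
\log\phi(y)&=\sum_{t\ne t_0}\big(aP_T(t)\log y_t+B(\log y_t)^2\big).
\end{align*}
The function $f$ is homogeneous of degree $m$ in $x$. Set one entry of $x$ to one, and let $\psi$ be $\log f$ as a function of the logarithms of the free entries of $x$ and $y$.

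We check the hypotheses of Lemma~\ref{germ}. In the $x$ coordinates, $m\log\tilde q$ has gradient $mQ_{WV}$, and its Hessian is $m$ times a fixed positive definite matrix. The first two derivatives of $\log r(w,\one)$ in $\log w$ are the differences of means and covariances bounded in Step~1. By the chain rule, this factor adds $O(a^2n)=O(am)$. For small $a$, the $x$ block of the Hessian is thus positive definite, and the $x$ gradient has positive entries with sum less than $m$.

Since $r(\one,y)=1$, the $y$ gradient is $(aP_T(t))_{t\ne t_0}$ and the $y$ block is $2BI$. The mixed block does not depend on $B$. So the whole Hessian is positive definite for large $B$.

Apply Lemma~\ref{germ} with $\eta_0$ small, and fill in the two omitted counts. This gives a probability distribution on the counts of $mN$ letters $(W,V)$ and $N'$ records. By homogeneity its generating function satisfies
\begin{align}
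|\Phi_N(x,y)-f(x,y)^N|\le e^{-cN} \label{pgf}
\end{align}
in a complex neighborhood of $(\one,\one)$. Append $\ell$ independent letters with law $Q_{WV}$ and $N'$ independent records with law $P_T$, and put the letters in uniformly random order. Call the result the \emph{design}.

\emph{Step 3: The counts are correct.}
A count vector takes polynomially many values in $N$. By Fourier inversion, two laws of counts are exponentially close if their generating functions are exponentially close on the unit torus. As the totals are fixed, we may set one entry of each argument to one.

First consider the $W$-counts of the design. Their generating function is $\Phi_N(x,\one)\tilde q(x)^\ell$, with $x$ not depending on $v$. For such $x$ we have $r(\mathsf Jx,\one)=1$, because $Z^n$ is exactly i.i.d. Near $\one$, \eqref{pgf} gives $\tilde q(x)^{mN+\ell}$ up to $e^{-cN}$. Elsewhere on the torus $|\tilde q|\le1-c$, and both functions are exponentially small.

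So the $W$-sequence of the design is within $e^{-cN}$ of i.i.d. The collecting terminal draws outputs and records from the conditional law of the design given the true $W$-sequence, arbitrarily where that law is undefined. This realizes the design up to $e^{-cN}$.

Next consider all $L$ letters $(Z,V)$ and all $N+2N'$ records. Under the design, their counts have generating function
\begin{align*}
\Psi(w,y)=G(w,y)^N\,\Phi_N(\mathsf Kw,y)\,q(w)^\ell\,p(y)^{N'}.
\end{align*}
On the torus near $(\one,\one)$, \eqref{project} and \eqref{pgf} give
\begin{align*}
\big|\Psi(w,y)-q(w)^L\,p(y)^{N+N'}\phi(y)^N\big|\le e^{-cN}.
\end{align*}
Elsewhere on the torus, $|\Psi|\le|q|^\ell|p|^{N'}\le e^{-cN}$. In both cases $\Psi(w,y)$ is within $e^{-cN}$ of $q(w)^L\Psi(\one,y)$. Up to exponentially small error, the letter counts are multinomial and independent of the record counts.

To bound the use of the side link, allow at most $aN$ repairs. By Hoeffding's inequality this cap changes the joint law by at most $e^{-cN}$.

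\emph{Step 4: From counts to sequences.}
Let $\omega$ consist of independent uniform permutations of the $L$ letters and of the $N+2N'$ transmissions. The terminals permute their source letters, perform the runs and replays in the permuted order, and restore the original order of the outputs. Let $P_\omega(\cdot|z^L)$ be the law of $V^L$ and the eavesdropper's whole view, and let $\bar P$ be its mean over $\omega$.

Given the counts, the letters and the records are now arranged uniformly and independently. With $\Pi$ the marginal law of the view, Step~3 yields
\begin{align}
\E\,\|\bar P(\cdot|Z^L)-Q_{V^L|U^L}\times\Pi\|\le e^{-cL}. \label{avg}
\end{align}

Sending $\omega$ is too expensive, so we replace it by a codebook, as in Ahlswede's elimination technique \cite{ahlswede78}. Let $\Pi_0$ be the image under $\Gamma$ of the equal mixture of $P_T$ and the uniform law on records. Put $Q^*=Q_{V^L|U^L}\times\Pi_0^{N+2N'}$.

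Without the cap on repairs, $\log(P_\omega/Q^*)$ at the realized variables is a sum of $N$ i.i.d.\ terms and one further term. The i.i.d.\ terms take finitely many values, and have mean $O(an)$ by \eqref{weak} and $\Pi_0\ge P_F/2$. The further term comes from the correcting segment and the replays. It is at most $O(aL)$, because $Q_{V|U}>0$ and $\Gamma(\cdot|t)\le2e^{c_0n}\Pi_0$. By Hoeffding's inequality there is a positive $\lambda=O(a)$ with
\begin{align}
\E\sum\big(P_\omega(\cdot|Z^L)-e^{\lambda L}Q^*(\cdot|Z^L)\big)^+\le e^{-cL}. \label{excess}
\end{align}
Restoring the cap adds at most $e^{-cL}$ to the left side.

By symmetry, the conditional expectations in \eqref{avg} and \eqref{excess} given $Z^L=z^L$ depend only on the type of $z^L$. Each type close enough to $Q_Z$ has probability at least $e^{-cL/2}$. So both bounds hold for each sequence of such a type, with $c/2$ in place of $c$.

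Draw $M=\lceil e^{2\lambda L}\rceil$ independent copies of $\omega$. In the final protocol, one terminal selects a copy uniformly and sends its index on the side link. Lemma~\ref{sample} with $\Lambda=e^{\lambda L}$ and $\tau=e^{-\lambda L/2}$, followed by the union bound over $z^L$, gives \eqref{goal} with the stated probability.

It remains to count costs. There are at most $(1+3a)L/n$ runs and replays. The sampled positions, sent as multisets, take $O(aL\log(1/a))$ bits. The sampled letters, repairs, correcting segment, replayed records and index each take $O(aL)$ bits. Choose $a$ small enough for the given $\delta$.
\end{proof}

Note: Atypical sequences have exponentially small probability. By the bound on $D$ used in Step~1 and the continuity of conditional entropy, the new protocol also has exponentially small $D(P_{Z^LV^L}\|Q_{Z^LV^L})$ and $I(Z^L,V^L;F)$. We do not estimate the best exponent, and we make no claim for target channels with zero entries.

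\section{Applications}

Theorem~\ref{main} requires no knowledge of the achievable rates. If the terminals are strongly connected by private noiseless links and may interact, an arbitrarily small increase in the link rates provides the side link. For full-support targets in such networks, vanishing error and exponentially small error therefore define the same closed rate region.

\subsection{Semantic Security and Arbitrary Inputs}

When $E$ is constant, \eqref{goal} says that the traffic distinguishes any two typical inputs with advantage at most $2e^{-\gamma_1L}$. This is semantic security on the typical set, obtained from the weak secrecy condition \eqref{good2}. We can also treat all inputs at once, as \cite{cuff15} suggested for a single link.

\begin{corollary}
Let $Q_{V|U}$ have no zero entries, and let $(S,E)$ be independent of $U$. Suppose that for each full-support $Q_U$ and each $\epsilon>0$ there is an $\epsilon$-good protocol with cost at most $\mathbf R$ per letter. Then for every $\delta>0$ there are $\gamma>0$ and, for large $L$, a protocol with cost at most $(1+\delta)\mathbf R$ per letter and side-link rate at most $\delta$, such that for every $u^L$,
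\begin{align*}
\|P_{V^LE^LF|u^L}-Q_{V^L|U^L=u^L}\times Q_{E^L}\times\Pi_{u^L}\|\le e^{-\gamma L}.
\end{align*}
Here $\Pi_{u^L}$ depends only on the type of $u^L$.
\end{corollary}

\begin{proof}
For small $a>0$, pad the input with $\lceil aL\rceil$ copies of every input letter. Side information for the padding is generated by one terminal and sent on the side link. In the analysis we attach fictitious observations $E$ to it. The padded type lies in a fixed compact set of full-support laws.

For each law $\theta$ in this set, Theorem~\ref{main} gives protocols that work within some radius $\gamma_\theta$. Select finitely many centers whose balls of radius $\gamma_\theta/4$ cover the set. By sampling $\lceil aL\rceil$ positions, the terminals estimate the padded type to within $\min_\theta\gamma_\theta/8$, except with exponentially small probability. They use the protocol of a center $\theta$ within $3\gamma_\theta/8$ of the estimate.

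When the estimate is accurate, such a center exists and lies within $\gamma_\theta/2$ of the true type. The joint type with $E$ is then within $\gamma_\theta$ of $\theta\times Q_E$, except with exponentially small probability, and \eqref{goal} applies. The choice of center is independent of $(S^L,E^L)$, and its law depends only on the type of $u^L$. Let $\Pi_{u^L}$ be the corresponding mixture, and discard the padding.
\end{proof}

Conversely, a protocol that works for all inputs works for every i.i.d.\ law, and the type carries only $O(\log L)$ nats. Under the assumptions of the corollary, and with a side link of arbitrarily small rate, the region for arbitrary inputs is thus the intersection of the full-support i.i.d.\ regions.

\subsection{Eavesdroppers of Type II}

Take $U$ constant, and let $E$ reveal $S$ with probability $\alpha$ and be an erasure otherwise. The protocols of Theorem~\ref{main} remain secure if the eavesdropper instead chooses $\lfloor\alpha L\rfloor$ letters of $S^L$ to inspect before the protocol runs. She may choose adaptively and may know the construction. Given her observations, the other letters are still i.i.d., exactly as in the erasure model. Her observation sequence is typical except with exponentially small probability, so \eqref{goal} applies.

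\subsection{Negligible Leakage without the Side Link}

Without the side link, the conclusion of Theorem~\ref{main} can fail, and the required rate can depend on how quickly the leakage must vanish.

Consider Wyner's problem with side information. Fix an integer $b\ge1$ and put $n'=bn$. Two terminals see $X^{n'}$ and $Y^{n'}$, and the eavesdropper sees $E^{n'}$, where the triples are i.i.d. The terminals share an independent secret key $K$ with at most $e^{nR}$ values. Without communicating, they output $A^n$ and $B^n$, and we require $\|P_{A^nB^n}-Q_{A^nB^n}\|\to0$. Related models appear in \cite{beigi,berg}.

For an integer $k\ge1$, let $R_k$ be the infimum of the rates at which
\begin{align*}
I(A^n,B^n;E^{n'})=O(n^{-k})
\end{align*}
is achievable. Let $R_\infty$ be the infimum for negligible leakage, meaning that one sequence of protocols satisfies this for every $k$. Wyner's common information $C(Q_{AB})$ is the minimum of $I(A,B;W)$ over Markov chains $A-W-B$.

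\begin{theorem}\label{wynerthm}
Let $Q_{XY}$ have full support, and let the rows of $Q_{E|XY}$ be linearly independent. For every $Q_{AB}$ and $b$,
\begin{align*}
\lim_{k\to\infty}R_k=R_\infty=C(Q_{AB}).
\end{align*}
\end{theorem}

\begin{proof}
Ignoring the source and using soft covering gives zero leakage at any rate above $C(Q_{AB})$ \cite{wyner,cuff15}. So $R_k\le R_\infty\le C(Q_{AB})$.

For the converse we continue the source analytically to an independent one. For $\theta\in\mathbb C$, let
\begin{align*}
Q_\theta=Q_XQ_Y+\theta(Q_{XY}-Q_XQ_Y).
\end{align*}
Fix an output letter $v=(v_1,v_2)$, and let $\varphi$ be its frequency in $(A^n,B^n)$. Let $\tau_n(\theta)$ be the polynomial obtained by computing $\E\varphi$ with source law $Q_\theta^{n'}$.

By full support, the maximal correlation of $Q_{XY}$ is at most some $\rho\in(0,1)$. As in \cite{witsenhausen}, the singular value decomposition gives
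\begin{align*}
Q_\theta=Q_XQ_Y\Big(1+\theta\sum_l\lambda_lf_l(x)g_l(y)\Big),
\end{align*}
with $0\le\lambda_l\le\rho$ and orthonormal mean-zero families $f_l$ and $g_l$. For $|\theta|\le1/\rho$, every tensor power of this bilinear form has norm at most one on the $L^2$ spaces of the marginals. Now $\tau_n$ is the average, over $i$ and $K$, of that form applied to $\mathbf P(A_i=v_1|X^{n'},K)$ and $\mathbf P(B_i=v_2|Y^{n'},K)$. Hence $|\tau_n|\le1$ on this disc.

Write $Q_\theta=Q_{XY}(1+(\theta-1)\xi)$, where $\xi=1-Q_XQ_Y/Q_{XY}$ has mean zero. The $j$th Taylor coefficient of $\tau_n$ at $1$ is $\E[\varphi\,e_j(\xi_1,\dots,\xi_{n'})]$, where $e_j$ is the elementary symmetric polynomial.

By linear independence there is a function $\zeta$ with $\E[\zeta(E)|X,Y]=\xi$. Since $e_j$ is multilinear, we may replace each $\xi_l$ by $\zeta(E_l)$. For $j\ge1$, Cauchy--Schwarz and Pinsker's inequality then bound the coefficient by
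\begin{align*}
\Big(\tfrac12\,I(A^n,B^n;E^{n'})\binom{n'}{j}(\E\zeta^2)^j\Big)^{1/2}.
\end{align*}
If the leakage is $O(n^{-k})$, this vanishes for $1\le j<k$. Also $\tau_n(1)\to Q_{AB}(v)$.

By Montel's theorem, every subsequence of $\tau_n-Q_{AB}(v)$ has a further subsequence converging to an analytic function on $|\theta|<1/\rho$. The limit is bounded by $2$ and has a zero of order at least $k$ at $1$. The Schwarz lemma gives
\begin{align}
\limsup_n|\tau_n(0)-Q_{AB}(v)|\le2\rho^k. \label{schwarz}
\end{align}

As $v$ varies, the numbers $\tau_n(0)$ form a distribution $\tilde Q_n$. It is the mixture, over $W=(K,i)$ with $i$ uniform, of the products $P_{A_i|K}P_{B_i|K}$. Therefore
\begin{align*}
H(A^n,B^n)&\le nR+\sum_i\big(H(A_i|K)+H(B_i|K)\big)\\
&\le nR+n\big(H(\tilde Q_n)-C(\tilde Q_n)\big).
\end{align*}
The left side is $nH(Q_{AB})+o(n)$. The function $C$ is lower semicontinuous, by compactness and the cardinality bound on $W$ \cite{wyner}. Letting $n\to\infty$ and then $k\to\infty$ in \eqref{schwarz} completes the proof.
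\end{proof}

Thus even an extremely noisy eavesdropper makes the source worthless for negligible leakage. The source can nevertheless be useful at every polynomial order. Let $Q_r$ denote the law of two uniform signs with correlation $r$.

\begin{theorem}\label{hier}
Let $Q_{XY}=Q_\rho$ and $Q_{AB}=Q_r$. Let $E$ reveal $(X,Y)$ with probability $\alpha$ and be an erasure otherwise, where $0<\alpha<\rho<1$.
\begin{enumerate}
\item For all $r\in(0,1)$, $b$ and $k$, we have $R_k<R_\infty$. Hence the sequence $(R_k)$ takes infinitely many values.
\item For all $k$ and $\epsilon>0$, there are $b$ and $r\in(0,1)$ with $R_k\le\epsilon R_\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{wynerthm} applies, and Wyner's formula \cite{wyner} gives
\begin{align*}
R_\infty=C(Q_r)=H(Q_r)-2g(r).
\end{align*}
Here $g(x)=\log2-\sum_{l\ge1}x^l/(2l(2l-1))$ is the entropy of a sign with mean $\sqrt x$. In particular $g'\le-1/2$ and $C(Q_r)=r+O(r^2)$.

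\emph{A flat polynomial.}
For an integer $d$, multiply $\theta^d$ by the degree-$k$ Taylor polynomial of $(\rho/\theta)^d$ at $\rho$. The product is $\rho^d+O((\theta-\rho)^{k+1})$, and its coefficients have absolute sum $O(d^k)$ as $d$ grows. Normalizing gives
\begin{align*}
p(\theta)=\sum_{j=d}^{d+k}p_j\theta^j,\qquad\sum_j|p_j|=1.
\end{align*}
The first $k$ derivatives of $p$ vanish at $\rho$. Also $p(\rho)>0$, and $\alpha^d/p(\rho)\to0$ as $d\to\infty$ because $\alpha<\rho$.

\emph{A scheme with a long key.}
Take $\kappa>0$ and $m_0<1$ with $\kappa p(\rho)\le r$ and $\sqrt r+\sqrt\kappa\le m_0$. Put $\beta=(r-\kappa p(\rho))^{1/2}$. The key $\omega$ contains a uniform permutation that divides the source into groups of $d+k$ letters. The first $\min\{n,\lfloor n'/(d+k)\rfloor\}$ outputs are called active, and each gets its own group. For each output, $\omega$ also contains independent uniform signs $W_i,\sigma_i$ and an independent degree $J_i$, equal to $j$ with probability $|p_j|$.

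For active $i$, let $X_{(i)}$ and $Y_{(i)}$ be the products of each terminal's first $J_i$ letters in group $i$. The terminals independently draw signs $A_i$ and $B_i$ with respective means
\begin{align*}
\beta W_i+\sqrt\kappa\,\sigma_i\operatorname{sgn}(p_{J_i})X_{(i)},\qquad
\beta W_i+\sqrt\kappa\,\sigma_iY_{(i)}.
\end{align*}
For inactive $i$, both means are $\sqrt r\,W_i$. If the source had correlation $\theta$, the output pairs would be independent with uniform marginals. The active ones would have correlation $r+\kappa(p(\theta)-p(\rho))$ and the others $r$. Call this output law $P_\theta$, and note that $P_\rho=Q_r^n$.

\emph{Its leakage.}
Let $\xi_l=(X_lY_l-\rho)/\sqrt{1-\rho^2}$, and define the orthonormal functions $\phi_j=\binom{n'}{j}^{-1/2}e_j(\xi_1,\dots,\xi_{n'})$. Averaged over $\omega$, the conditional probability of an output $v^n$ given the source is a symmetric function of the $\xi_l$. Write it as $\sum_jc_j(v^n)\phi_j$. With $\theta=\rho+w\sqrt{1-\rho^2}$ we get
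\begin{align}
P_\theta=\sum_j\binom{n'}{j}^{1/2}w^jc_j. \label{expand}
\end{align}
This polynomial identity holds for complex $w$. It shows that $c_0=Q_r^n$ and $c_1=\dots=c_k=0$.

Put $|c|_*^2=\sum|c(v^n)|^2/Q_r^n(v^n)$. The functions $\E[\phi_j|E^{n'}]$ are orthogonal, with second moments $\alpha^j$. Bounding relative entropy by $\chi^2$ gives
\begin{align}
I(A^n,B^n;E^{n'})\le\sum_{j>k}\alpha^j|c_j|_*^2. \label{chi}
\end{align}
For one letter and complex $r'$, we have $|Q_{r'}|_*^2=1+|r'-r|^2/(1-r^2)$. Hence $|P_\theta|_*^2\le\exp(C_1n'|w|^{2k+2})$ for $|w|\le1$, with a constant $C_1$. Apply Cauchy's estimate to \eqref{expand} on the circle $|w|^{2k+2}=j/n'$, and use $\binom{n'}{j}\ge(n'/j)^j$:
\begin{align*}
|c_j|_*^2\le\big(e^{C_1}(j/n')^{k/(k+1)}\big)^j.
\end{align*}
For $k<j\le\eta n'$ with $\eta$ small, the base is at most $1/2$, so the bound is $O(n^{-k}j^k2^{-j})$. For larger $j$ we use $|c_j|_*\le1$, which holds because $c_j/Q_r^n=\E[\phi_j|A^n,B^n]$. The sum in \eqref{chi} is therefore $O(n^{-k})$.

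\emph{Shortening the key.}
The variable $\log(P_{A^nB^n|E^{n'},\omega}/Q_r^n)$ is a sum of independent bounded terms, with means $H(Q_r)-H(A_i,B_i|E^{n'},\omega)$. For inactive $i$ this mean is $C(Q_r)$.

For active $i$, put $C_2=(1-m_0^2)^{-2}$. If the eavesdropper misses one of the $J_i$ letters, then $A_i$ and $B_i$ have conditional means $\beta W_i$ and covariance at most $\kappa$ in magnitude. Their mutual information is at most their squared correlation, so their joint entropy is at least $2g(\beta^2)-C_2\kappa^2$.

Otherwise, which has probability at most $\alpha^d$, they are conditionally independent with means $\beta W_i\pm\sqrt\kappa$. Averaging over $\sigma_i$ cancels the first-order term, so their average joint entropy is at least $2g(\beta^2)-C_2\kappa$. Using $g'\le-1/2$, the mean of an active term is at most
\begin{align}
C(Q_r)-\kappa p(\rho)+C_2(\kappa\alpha^d+\kappa^2). \label{rate}
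\end{align}

Let $R$ exceed the limiting average of these means. Apply Hoeffding's inequality and Lemma~\ref{sample} to the joint law of $(A^n,B^n,E^{n'})$, with $Q^*=Q_r^n\times Q_{E^{n'}}$. This gives a list of at most $e^{nR}$ values of $\omega$ that reproduces that law with exponentially small error. By continuity of entropy, the leakage remains $O(n^{-k})$.

For the first assertion, take $m_0=(1+\sqrt r)/2$. Choose $d$ with $C_2\alpha^d<p(\rho)/2$, and then $\kappa$ small. Now \eqref{rate} is below $C(Q_r)$, and a positive fraction of the outputs is active.

For the second, take $m_0=1/2$ and choose $d$ with $C_2\alpha^d<\epsilon p(\rho)/2$. Set $b=d+k$, so that all outputs are active, and $\kappa=r/p(\rho)$. As $r\to0$, \eqref{rate} is at most $\epsilon r/2+O(r^2)$, while $R_\infty=r+O(r^2)$.
\end{proof}

A gap between inverse-polynomial and negligible error is known for the feasibility of one-way secure computation \cite{agrawal}. Here the gap is in a coding rate, and it has infinitely many levels.

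Theorem~\ref{main} applies to the protocols of Theorem~\ref{hier}, with $S$ and $E$ consisting of $b$ source letters each. With a side link of any positive rate, every key rate above $R_1$ gives exponentially small leakage. Without the link, that guarantee needs the rate $C(Q_r)$, which can be larger by an arbitrary factor. In particular, the side link cannot be replaced by an equal amount of secret key.

\end{document}
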